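# Learning the network formation map from one randomized network

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing an initial network identifies average effects of network structure on tie formation, but these averages do not determine how the network evolves. This paper shows that one suitably designed experiment can recover the whole map from the current network to the next. We assume that each pair responds to the network only through its share of common contacts, and that all $n$ individuals are randomly assigned to positions in an initial network chosen by the researcher. Every pair has its own response function. Errors are measured in the cut norm, so the results concern dense networks.

We prove a design-based error bound that holds simultaneously over counterfactual networks, up to the share of nearly indifferent pairs. With independent pair shocks and Lipschitz choice probabilities, it gives the rate $(\log n/n)^{1/12}$ uniformly over all networks. For probit responses with arbitrary pair-specific intercepts and bounded pair-specific slopes, a polynomial-time estimator attains $n^{-1/3+o(1)}$, and no design or estimator improves the exponent. In both models we obtain estimates of best-response paths and a confidence set containing every pairwise stable network. For mechanisms based on own degree, no single experiment can in general predict even two periods ahead.

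## 1 Introduction

Organizations shape social networks when they assign people to teams, classrooms and offices. The consequences unfold over many periods, because each new tie changes the incentives to form others. A researcher who finds that common contacts cause ties will therefore want to know where the process leads. Which networks are stable? How much clustering would remain without triadic closure? Which initial assignment produces the most integrated network?

Kasy, Linos and Mobasseri (2026), henceforth KLM, provide a design-based framework for network formation. They write next period's network as $A^2=f(A^1)$, hold $f$ fixed, and obtain identification from a random permutation of individuals in $A^1$. Their estimands are sample averages of one-period effects. The questions above concern $f$ itself, along with its iterates and fixed points. They are usually addressed with structural models that have a few common coefficients.

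This paper estimates $f$ when ties respond to common contacts. From one draw of $(A^1,A^2)$ we construct $\widehat f$ such that $\widehat f(A)$ is close to $f(A)$ for all networks $A$ at once. Closeness means that, for every two groups of named individuals, the number of ties between them is predicted up to $o(n^2)$. Each pair is observed once, and no parameter is shared between pairs.

**Methodological challenges.** The first challenge is that average effects do not determine dynamics. Let $G(s)$ equal $1/4$ for $s\le0.08$ and $1/2$ for $s\ge0.12$, where $s$ is the share of the population tied to both members of a pair. In one population, every pair links with probability $G(s)$. Another consists of two equal groups, with probability $2G(s)$ within groups and zero across. As $n$ grows, all average treatment effects agree. Yet starting from the empty network, the first population settles at density $1/4$ and the second at density $1/2$.

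The second challenge is that treatments cannot be assigned pair by pair, since they are entries of the square of an adjacency matrix. In our designs, outcomes at a given treatment level are used for only a vanishing share of pairs.

The third challenge is uniformity. The network $f(A)$ splices together potential outcomes from different treatment levels, in a pattern that depends on $A$. Stable networks and optimal assignments are found by searching over $A$, so errors must be controlled for every pattern.

**Approach to identification and estimation.** The design contains small groups of *probe* positions. Each group has an exactly known number of contacts in common with a large part of the population. Because probes are filled at random, their ties reveal how the others behave at that treatment level.

Two observations then give uniformity. First, the treatments generated by any network can be approximated by giving each individual a short binary label. Second, an entropy argument shows that unobserved potential outcomes can be imputed so that no pattern built from short labels correlates with the imputation error. This argument requires no low rank, latent types or smoothness across individuals.

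The experiment is more demanding than that of KLM. We permute everyone and choose the initial network, whereas their firm randomizes only new hires. The results therefore do not apply to their data. They also say nothing about sparse networks, and the nonparametric rate is slow.

**Literature.** KLM build on the permutation designs of Basse, Ding, Feller and Toulis (2024). Auerbach and Cai (2023) also go beyond average effects on links. They bound the numbers of ties created and destroyed when two policies are assigned to separate groups.

Structural approaches to strategic network formation include Mele (2017), Sheng (2020), and Gao and Li (2026). Gao, Li and Xu (2026) allow individual fixed effects, and Dano, Graham and Sbai Sassi (2026) separate transitivity from homophily in a panel of networks. These papers target common coefficients. We know of no earlier estimator of the formation map, or its stable networks, under pair-specific response functions.

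Approximating one graph in cut norm from a sample of vertices goes back to Goldreich, Goldwasser and Ron (1998) and Frieze and Kannan (1999). Chan and Li (2023) and Sun and Zhang (2026) impute a partially sampled network using low-rank or latent-variable models. Chatterjee (2020) shows that a fixed pattern with large missing blocks rules out even low-rank completion, so random assignment is essential. Our problem requires a family of imputed networks that stays accurate under splicing.

The entropy argument adapts the conditioning, or pinning, method of Montanari (2008) and Raghavendra and Tan (2012); see also Tao (2006). The regression in Lemma 4 is a regularized skeleton approximation, analyzed by familiar methods (Bach, 2013; Chiu and Demanet, 2013).

**Roadmap.** Section 2 states the assumptions and constructs the designs. Section 3 gives the estimators, the lower bound, and the consequences for dynamics and stability. Proofs are in Appendix A.

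## 2 Setup

**Networks and treatments.** Let $\mathcal N$ be the set of symmetric matrices in $\{0,1\}^{n\times n}$ with zero diagonal. For $A\in\mathcal N$, the share of common contacts of $i$ and $j$ is
$$s_{ij}(A)=\frac1n\sum_k A_{ik}A_{kj}.$$
Up to scale, this is the number of indirect ties, the treatment with the most robust effect in KLM's application.

**Distance between networks.** The cut norm of an $n\times n$ matrix is
$$\|X\|_\square=n^{-2}\max_{\sigma,\sigma'\in\{-1,1\}^n}\sigma^\top X\sigma' .$$
It bounds $n^{-2}|\sum_{i\in I,j\in J}X_{ij}|$ for all sets $I,J$. Individuals are never relabeled when networks are compared. The density of triangles, or of any fixed subgraph, is Lipschitz in this norm.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A *share of pairs* is a number of ordered pairs divided by $n^2$.

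### 2.1 Formal assumptions

**Assumption 1 (Setup).**

1. *Structural relationship:* $A^2=f(A^1)$ for a map $f:\mathcal N\to\mathcal N$.
2. *Exclusion restriction:* there are potential networks $Y^d\in\mathcal N$, $d\in[0,1]$, such that $f(A)_{ij}=Y_{ij}^{s_{ij}(A)}$ for all $A\in\mathcal N$.
3. *Randomization:* $A^1_{ij}=\bar A_{\pi(i)\pi(j)}$, where $\bar A$ is a known network of positions. Given $f$, the permutation $\pi$ is uniform.
4. *Observation:* $\pi$ and $A^2$ are observed.

Our estimators use only pairs without an initial tie. They therefore still estimate the rule for forming new ties if assigned ties persist. The results on dynamics use item 2 as stated, with no separate dependence on a pair's own past tie.

**Assumption 2 (Probe design).** There are disjoint *cells* of positions $V_1,\dots,V_g$, each of size at least $b$, which cover all but $\eta n$ positions. There are also levels $d_0<\dots<d_K$ with the following property. For every $k$ and every $u,v\in\{1,\dots,g\}$, there are disjoint sets $P,Q$ of $b$ positions outside the cells such that
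$$\bar A_{xy}=0\quad\text{and}\quad s_{xy}(\bar A)=d_k\qquad\text{on }(V_u\times Q)\cup(P\times Q)\cup(P\times V_v).$$

Only finitely many levels are probed, so we need to account for pairs that are close to changing their decision. Define $\omega(A,h)$ as the share of pairs for which $d\mapsto Y^d_{ij}$ is not constant on $\{d:|d-s_{ij}(A)|\le h\}$.

### 2.2 Examples of designs

Given $g,K,b$, reserve separate sets $P,Q$ for each triple $(k,u,v)$. Form $g$ cells of size
$$w=\lfloor (n-2b(K+1)g^2)/g\rfloor,$$
and leave the remaining positions isolated. We may then take $\eta=(2b(K+1)g^2+g)/n$. Probes are never tied to each other.

**Team design.** Let $g\ge6$ be even. Pair each cell $u$ with a cell $u'$, and make each team $V_u\cup V_{u'}$ a clique. Put $d_k=k\lfloor w/K\rfloor/n$, and let $X_u$ consist of the first $nd_k$ positions of $V_u$.

- If $u=v$, tie both $P$ and $Q$ to $X_{u'}$.
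- If $u\ne v$, choose a cell $t$ outside the teams of $u$ and $v$. Tie $Q$ to $X_{u'}\cup X_t$, and tie $P$ to $X_{v'}\cup X_t$.

In each of the three blocks of Assumption 2, the common contacts of a pair form exactly one of the sets $X$. The levels cover approximately $[0,1/g]$, and initial degrees are at most $(2/g+\eta)n$.

**Clique design.** Shares near one require initial degrees near $n$. Make the union of the cells a single clique, and put $d_k=k\lfloor(g-2)w/K\rfloor/n$. Tie both $P$ and $Q$ to the same $nd_k$ cell positions outside $V_u\cup V_v$. For large $g$, the levels cover approximately $[0,1]$.

### 2.3 Relationship to structural models

Suppose utility is transferable and the tie $ij$ has surplus $U_{ij}(s_{ij}(A))$, so that $Y^d_{ij}=\mathbf 1(U_{ij}(d)\ge0)$. Then $f$ is the best-response map. Since $s_{ij}(A)$ does not depend on $A_{ij}$, the fixed points of $f$ are the pairwise stable networks, with indifference resolved in favor of a tie.

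The next assumption limits the share of nearly indifferent pairs.

**Assumption 3 (Independent shocks).** $Y^d_{ij}=\mathbf 1(\xi_{ij}\le F_{ij}(d))$, where the $\xi_{ij}$, $i<j$, are independent and uniform on $[0,1]$. The functions $F_{ij}:[0,1]\to[0,1]$ are fixed and $L$-Lipschitz.

The shocks are drawn once and are part of $f$. The $F_{ij}$ are unknown, need not be monotone, and need not be related across pairs. In particular, they can reflect any pattern of unobserved homophily. We write $F(A)$ for the matrix with entries $F_{ij}(s_{ij}(A))$, setting $F_{ii}=0$.

A leading special case is the *heterogeneous probit model*
$$F_{ij}(d)=\Phi(\alpha_{ij}+\delta_{ij}d),\qquad \alpha_{ij}\in\mathbb R,\quad|\delta_{ij}|\le L.\tag{1}$$
It has two free parameters for every binary observation.

## 3 Identification, estimation, and inference

We begin with three lemmas. Theorem 1 then estimates $f$ without a functional form, and Theorem 2 determines the optimal exponent in model (1). Corollary 1 turns these results into statements about paths and stable networks. Proposition 1 shows that they have no counterpart for degree.

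Throughout, $r_n=(\log n/n)^{1/3}$. The constant $C$ may change between lines. It depends only on $L$ and, for the team design, on $g$.

### 3.1 Identification and estimation

**Lemma 1 (Short labels).** Let $h\in(0,1]$ and $m=\lceil h^{-2}\log n\rceil$. For every $A\in\mathcal N$ there are $z_1,\dots,z_n\in\{0,1\}^m$ such that $|s_{ij}(A)-z_i^\top z_j/m|\le h$ for all $i\ne j$.

**Lemma 2 (Uniform control of shocks).** Suppose Assumption 3 holds, and fix $h>0$. With probability at least $1-e^{-n}$, the following hold for all $A,A'\in\mathcal N$:

(a) $\|f(A)-F(A)\|_\square\le Cr_n$.

(b) $f(A)$ and $f(A')$ differ on a share of pairs at most $2L\|A-A'\|_\square+Cr_n$.

(c) $\omega(A,h)\le C(h+r_n)$.

The next lemma is the main step. It concerns one arbitrary network, and its only source of randomness is the assignment.

**Lemma 3 (Imputation against a family of tests).** Let $I,J,P,Q$ be disjoint sets of positions with $|I|=|J|=l$ and $|P|=|Q|=b$. Let $\mathcal T$ be a finite nonempty set of real $I\times J$ matrices, and let $\lambda>0$. For $Y\in\mathcal N$ and uniform $\pi$, put $M_{xy}=Y_{\pi^{-1}(x)\pi^{-1}(y)}$.

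There is a rule mapping $(M_{IQ},M_{PQ},M_{PJ})$ to $\widehat M\in[0,1]^{I\times J}$ such that, for every $Y$,
$$E\max_{T\in\mathcal T}\Big\{\langle T,M_{IJ}-\widehat M\rangle-\frac\lambda8\|T\|_F^2\Big\}\le\frac{\log|\mathcal T|+l^3/b}{\lambda}.$$

To estimate $f$, we apply Lemma 3 at each level, taking as tests all patterns that short labels can generate. For a given $A$, we then select for each pair the imputed outcome at the level indicated by its labels.

**Theorem 1 (Estimation of the formation map).** Suppose Assumptions 1 and 2 hold, and every point of $[0,\bar s]$ is within $h\le1$ of some level $d_k$. Let $\mathcal N_{\bar s}$ be the set of networks with $s_{ij}(A)\le\bar s$ for all $i\neq j$, and let $m=\lceil h^{-2}\log n\rceil$. There is an estimator $\widehat f$ such that, for every $f$,
$$E\Big[\max_{A\in\mathcal N_{\bar s}}\big(\|\widehat f(A)-f(A)\|_\square-\omega(A,2h)\big)_+\,\Big|\,f\Big]\le2\eta+8\sqrt{K+1}\,\Big(\frac mb\Big)^{1/4}.\tag{2}$$

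If Assumption 3 also holds and $n$ is large, a clique design gives
$$E\max_{A\in\mathcal N}\|\widehat f(A)-f(A)\|_\square\le C\Big(\frac{\log n}n\Big)^{1/12}.\tag{3}$$
For fixed $g$, a team design gives the bound $C(\log n/n)^{1/10}$ for the maximum over $\mathcal N_{1/g}$. Neither the designs nor the estimator depend on $L$.

The bound (2) is design-based: it conditions on all potential outcomes and allows any dependence among them. The theorem does not recover the response of any single pair. It recovers the responses of all large groups of individuals, including groups selected after seeing the data.

### 3.2 Computation and the optimal rate

The rule in Lemma 3 solves a finite but very large minimax problem. In model (1), a ridge regression can replace it.

**Lemma 4 (Imputation by regression).** Let $M$ be as in Lemma 3. Let $P,Q$ be disjoint sets of $b$ positions, and suppose $\theta=48\log n/b\le1$. Let $V$ be the complement of $P$, put $W=M_{PQ}$, and define
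$$\widehat M=M_{\cdot Q}W^\top(WW^\top+\theta b^2\,\mathrm{Id})^{-1}M_{PV}.$$
Then $\|\widehat M-M_{\cdot V}\|\le10n\sqrt\theta$ with probability at least $1-6n^{-2}$.

Under Assumption 2, the block $V_u\times V_v$ of $\widehat M$ involves only observed outcomes. Assembling these blocks gives an estimate $\widehat Y^k$ of $Y^{d_k}$ for the individuals assigned to cells. For pairs of such individuals, define
$$\widehat f(A)_{ij}=\sum_{k=0}^K\ell_k(s_{ij}(A))\,\widehat Y^k_{ij},\qquad \ell_k(s)=\prod_{k'\ne k}\frac{s-d_{k'}}{d_k-d_{k'}}.\tag{4}$$
Set all other entries to zero. For each $A$, this can be computed in polynomial time.

**Theorem 2 (Optimal exponent in the heterogeneous probit model).** Suppose Assumptions 1 and 3 hold with model (1), for a fixed $L>0$.

(a) Use the team design with fixed $g$, $K=\lceil\log n/\log\log n\rceil$ and $b=\lceil n^{2/3}\rceil$. With probability tending to one, uniformly over the coefficients, the estimator (4) satisfies
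$$\max_{A\in\mathcal N}\|\widehat f(A)-f(A)\|_\square\le n^{-1/3+o(1)}.$$

(b) Replace the randomization in Assumption 1 by any distribution of $A^1$ that is independent of $f$. There is $c>0$, depending only on $L$, such that every estimator satisfies
$$\Pr\Big(\max_{A\in\mathcal N}\|\widehat f(A)-f(A)\|_\square\ge cn^{-1/3}\Big)\ge\frac12-o(1)$$
when $\alpha_{ij}=0$ and $\delta_{ij}=L$, even if these coefficients are known.

Not knowing $n(n-1)$ coefficients thus costs at most a factor $n^{o(1)}$ in the worst-case rate. The cube root arises because a network can give a small advantage in common contacts to precisely those pairs that are nearly indifferent.

Part (b) also applies to the Lipschitz class. The optimal exponent for that class therefore lies between $1/12$ and $1/3$. We do not determine it.

### 3.3 Inference on dynamics and stable networks

Replace $\widehat f(A)$ by a nearest element of $\mathcal N$ in cut norm. This at most doubles the error and allows us to iterate $\widehat f$. We make no claim about the computational cost of this step, or of searching for stable networks.

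**Corollary 1 (Paths and stability).** Suppose $\widehat f:\mathcal N\to\mathcal N$ satisfies $\max_A\|\widehat f(A)-f(A)\|_\square\le\varepsilon$, and the conclusion of Lemma 2(b) holds. Put $\varepsilon'=\varepsilon+Cr_n$.

(a) For every initial network $A$, the $t$-fold iterates satisfy
$$\|\widehat f^{\,t}(A)-f^t(A)\|_\square\le\varepsilon'\sum_{a=0}^{t-1}(2L)^a.$$

(b) The set $\widehat{\mathcal S}=\{A:\|A-\widehat f(A)\|_\square\le\varepsilon\}$ contains every pairwise stable network. Conversely, each element of $\widehat{\mathcal S}$ is within $2\varepsilon$ of a network in which at most a share $4L\varepsilon+Cr_n$ of pairs would change their tie.

(c) If $2L<1$, every pairwise stable network is within $(2L)^t+\varepsilon'/(1-2L)$ of $\widehat f^{\,t}(A)$, for every $A$ and $t$.

In the setting of (3), Markov's inequality shows that $\varepsilon=2C(\log n/n)^{1/12}/\alpha$ makes $\widehat{\mathcal S}$ a level $1-\alpha$ confidence set for the whole collection of stable networks. This needs a bound on $L$, but no uniqueness or equilibrium selection assumption. The converse in (b) guarantees approximate stability only.

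Part (a) also answers the other questions in the introduction. The network without triadic closure is $f(0)$, so its clustering can be estimated. Any objective that is 1-Lipschitz in cut norm can be maximized over initial networks using $\widehat f^{\,t}$, with regret at most twice the bound in (a).

**Network degree.** These results use the fact that one individual can have few contacts in common with some partners and many with others. Own degree, a second mechanism studied by KLM, takes only one value per individual in any experiment.

**Proposition 1 (Degree dynamics cannot be learned).** Replace $s_{ij}(A)$ in the exclusion restriction by the pair of indicators that $i$ and $j$ have degree above $n/4$. Let $\mu(f)$ be the share of pairs tied in $f(f(0))$. For every distribution of $A^1$ that is independent of $f$, and every estimator $\widehat\mu$,
$$\max_f E\big[|\widehat\mu-\mu(f)|\,\big|\,f\big]\ge\tfrac18-o(1).$$

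## Appendix A: Proofs

Besides the scalar inequalities of Hoeffding and Bernstein, we use three known facts.

**(F1)** (Tropp, 2011, Theorem 2.2.) Consider a finite family of positive semidefinite matrices of dimension at most $n$, with average $\mathrm{Id}$ and norms at most $B$. The average of $b$ of them, sampled without replacement, has all eigenvalues in $[1/2,2]$ with probability at least $1-2ne^{-b/(8B)}$.

**(F2)** (Lei and Rinaldo, 2015, Theorem 5.2.) Let $G$ be a random network on $n$ nodes with independent ties of probability at most $p$, where $np\ge\log n$. Then $\|G-EG\|\le C\sqrt{np}$ with probability at least $1-n^{-1}$.

**(F3)** (Schur.) Entrywise products of positive semidefinite matrices are positive semidefinite. If $S\succeq0$ has diagonal entries at most one, then $\|S\circ X\|\le\|X\|$ for every $X$.

### Proof of Lemma 1

Draw $k_1,\dots,k_m$ independently and uniformly from $\{1,\dots,n\}$, and put $z_i=(A_{ik_1},\dots,A_{ik_m})$. By Hoeffding's inequality, the probability that some pair violates the bound is at most $n(n-1)e^{-2mh^2}<1$. ∎

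### Proof of Lemma 2

Consider the matrices $\Theta=F(A)\vee F(A')$, where $\vee$ is the entrywise maximum. For any symmetric $\Theta$ with entries in $[0,1]$, define $Z(\Theta)_{ij}=\mathbf 1(\xi_{ij}\le\Theta_{ij})-\Theta_{ij}$ off the diagonal, and zero on it.

By Lemma 1 and the Lipschitz condition, for each integer $a\ge1$ this class has an entrywise $2^{-a}$-net, with entries in $[0,1]$, whose logarithmic size is at most
$$H_a=C4^an\log n=C4^an^2r_n^3 .$$
Let $\Theta_a$ be the approximation of $\Theta$ in that net, and put $\Theta_0=0$. Let $a^*$ be the least integer with $2^{-a^*}\le r_n$.

Fix sign vectors $\sigma,\sigma'$ and net points $\Theta_a,\Theta_{a-1}$ at entrywise distance at most $3\cdot2^{-a}$. Then $\sigma^\top(Z(\Theta_a)-Z(\Theta_{a-1}))\sigma'$ is a sum of independent centered terms bounded by $2$, with total variance at most $6n^22^{-a}$. Bernstein's inequality and a union bound give, simultaneously for all these choices,
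$$\|Z(\Theta_a)-Z(\Theta_{a-1})\|_\square\le C\big(2^{a/2}r_n^{3/2}+4^ar_n^3\big),$$
except with probability $e^{-H_a}$. The right side sums to at most $Cr_n$ over $a\le a^*$.

For fixed $t>0$, the same argument gives
$$n^{-2}\,\#\{(i,j):|\xi_{ij}-(\Theta_{a^*})_{ij}|\le t\}\le C(t+r_n)\tag{5}$$
for all net points, except with probability $e^{-H_{a^*}}$. We use (5) with $t=2^{-a^*}$ and with $t=2^{-a^*}+Lh$. If the constant in $H_a$ is large enough, all the exceptional probabilities sum to at most $e^{-n}$.

The first choice of $t$ shows that $\|Z(\Theta)-Z(\Theta_{a^*})\|_\square\le Cr_n$. Hence
$$\|f(A)\vee f(A')-F(A)\vee F(A')\|_\square\le Cr_n\quad\text{for all }A,A'.\tag{6}$$
Taking $A=A'$ proves (a). A pair counted by $\omega(A,h)$ satisfies $|\xi_{ij}-F(A)_{ij}|\le Lh$, so the second choice of $t$ proves (c).

For (b), combine (6) with $|x-y|=2(x\vee y)-x-y$. The share of pairs on which $f(A)$ and $f(A')$ differ is then at most
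$$Ln^{-2}\sum_{i,j}|s_{ij}(A)-s_{ij}(A')|+Cr_n.$$
With $D=A-A'$, the matrix of differences in shares is $(DA+A'D)/n$. Each column of $DA$ and each row of $A'D$ has $\ell^1$ norm at most $n^2\|D\|_\square$. The sum is therefore at most $2n^2\|D\|_\square$. ∎

### Proof of Lemma 3

A rule is a point in a finite-dimensional cube. The risk is convex and continuous in the rule, and there are finitely many $Y$. By the minimax theorem, it suffices to find, for each prior on $Y$, a rule whose Bayes risk satisfies the bound.

Fix a prior. Since $\pi$ is uniform and the four sets are disjoint, the law of the array $M_{I\cup P,\,J\cup Q}$ is invariant under separate permutations of its rows and columns.

For $0\le k\le b+l-1$, let $e_k$ be the conditional entropy of one entry, given all other entries of a $(k+1)\times(k+1)$ submatrix containing it. By invariance, $e_k$ does not depend on the entry or the submatrix. It is nonincreasing in $k$ and lies in $[0,\log2]$. Thus
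$$\sum_{k=0}^b(e_k-e_{k+l-1})\le(l-1)\log2,$$
and we can fix $k\le b$ with $e_k-e_{k+l-1}\le l/b$.

Choose $P'\subset P$ and $Q'\subset Q$ of size $k$. Let $\mathcal F$ be generated by $(M_{IQ'},M_{P'Q'},M_{P'J})$, and set $\widehat M=E[M_{IJ}\mid\mathcal F]$. Let $\nu$ be the conditional law of $M_{IJ}$ given $\mathcal F$, and let $\nu_0$ be the product of its marginals.

Write $\mathsf H$ for entropy. Conditioning reduces entropy, so $\mathsf H(M_{xy}\mid\mathcal F)\le e_k$ for $(x,y)\in I\times J$. Next expand $\mathsf H(M_{IJ}\mid\mathcal F)$ by the chain rule, and condition each term on all other entries of $M_{IJ}$. This gives $\mathsf H(M_{IJ}\mid\mathcal F)\ge l^2e_{k+l-1}$. Consequently
$$E\,\mathrm{KL}(\nu\,\|\,\nu_0)=\sum_{x,y}\mathsf H(M_{xy}\mid\mathcal F)-\mathsf H(M_{IJ}\mid\mathcal F)\le l^3/b .$$

Let $Z$ be the maximum in the statement. Under $\nu_0$, the entries are independent with means $\widehat M_{xy}$. Hoeffding's lemma, summed over $T$, gives $E_{\nu_0}e^{\lambda Z}\le|\mathcal T|$. The variational inequality for relative entropy gives
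$$\lambda E_\nu Z\le\mathrm{KL}(\nu\,\|\,\nu_0)+\log E_{\nu_0}e^{\lambda Z}.$$
Taking expectations completes the proof. ∎

### Proof of Theorem 1

If $m>b$, the bound (2) is trivial with $\widehat f=0$. Otherwise let $l=\lceil\sqrt{mb}\rceil\le b$. Index all matrices by positions, and write $M^k$ for the permuted $Y^{d_k}$. For $z,z'\in\{0,1\}^m$, let $\kappa(z,z')$ be the smallest index of a level nearest to $z^\top z'/m$.

*The estimator.* Cut each cell into blocks of size $l$, leaving fewer than $l$ positions over. For each unordered pair of distinct blocks $I,J$ and each $k$, apply Lemma 3 to $M^k$, with the probes from Assumption 2. The three required submatrices are observed. Let $\mathcal T$ consist of all matrices
$$T_{xy}=\sigma_x\sigma'_y\,\mathbf 1(\kappa(z_x,z_y)=k),$$
as the signs and labels range over all possible values. Then $\log|\mathcal T|\le2l(m+1)$.

Let $\widehat M^k$ collect these estimates and their transposes, with zeros elsewhere. Since $gb\le n$, the share of pairs left uncovered is at most
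$$2\eta+2gl/n+l/n\le2\eta+6\sqrt{m/b}.$$

For each $A$, fix labels from Lemma 1 and define
$$\widehat f(A)_{xy}=\widehat M^{\kappa(z_x,z_y)}_{xy},\qquad \widetilde f(A)_{xy}=M^{\kappa(z_x,z_y)}_{xy}.$$
If $A\in\mathcal N_{\bar s}$, the selected level is within $2h$ of the pair's true share of common contacts. Hence $\|\widetilde f(A)-f(A)\|_\square\le\omega(A,2h)$.

*The imputation error.* Fix $I,J$, and let $Z_k$ be the maximum in Lemma 3 at level $k$. For any signs and labels, the corresponding tests $T^0,\dots,T^K$ satisfy $\sum_k\|T^k\|_F^2=l^2$. Therefore, for all $A,\sigma,\sigma'$ simultaneously,
$$\sum_{(x,y)\in I\times J}\sigma_x\sigma'_y\big(\widetilde f(A)-\widehat f(A)\big)_{xy}\le\frac{\lambda l^2}8+\sum_kZ_k.$$
The expectation of the right side, divided by $l^2$, is at most
$$\frac\lambda8+\frac{K+1}\lambda\Big(\frac{2(m+1)}l+\frac lb\Big)\le\frac\lambda8+\frac{6(K+1)}{\lambda}\sqrt{\frac mb}.$$
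The best choice of $\lambda$ makes this $\sqrt{3(K+1)}\,(m/b)^{1/4}$. Summing over at most $(n/l)^2$ ordered pairs of blocks, and adding the uncovered pairs, proves (2).

*The rates.* In either design, take $b=\lfloor n/(2K(K+1)g^2)\rfloor$ and $h=4/K$. For the values of $K$ below and large $n$, we have $w\ge b$ and $\eta\le2/K$. By Lemma 2(c), $E\max_A\omega(A,2h)\le C(1/K+r_n)$.

In the clique design, take $g=K$. The levels have spacing at most $1/K$, and $d_K\ge1-4/K$, so we may take $\bar s=1$. Here $b\asymp n/K^4$, and the last term of (2) is of order $K^2(\log n/n)^{1/4}$. Choosing $K=\lfloor(n/\log n)^{1/12}\rfloor$ proves (3).

In the team design, we may take $\bar s=1/g$, and $b\asymp n/K^2$. The last term of (2) is of order $K^{3/2}(\log n/n)^{1/4}$. Choose $K=\lfloor(n/\log n)^{1/10}\rfloor$. ∎

### Proof of Lemma 4

Consider a finite family of vectors $x$, of dimension at most $n$, with $\|x\|^2\le\rho$. Let $\Sigma$ be the average of $xx^\top$, and let $\widehat\Sigma$ be the average over a sample of size $b$ drawn without replacement. Apply (F1) to the matrices $xx^\top+\theta\rho\,\mathrm{Id}$, conjugated by $(\Sigma+\theta\rho\,\mathrm{Id})^{-1/2}$. Their norms are at most $2/\theta$. With probability at least $1-2n^{-2}$, we obtain
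$$\Sigma\preceq2(\widehat\Sigma+\theta\rho\,\mathrm{Id}),\qquad\widehat\Sigma\preceq2(\Sigma+\theta\rho\,\mathrm{Id}).\tag{7}$$

Index by individuals, so that $P$ is a uniform sample. Given $P$, the set $Q$ is a uniform sample from $V$, and $|V|\ge n/2$. Write $N=M_{\cdot V}$, $Z=M_{PV}$ and $\Gamma=Z^\top Z+\theta nb\,\mathrm{Id}$.

Apply (7) to the rows of $M$ and restrict to coordinates in $V$. This gives $\|N\Gamma^{-1/2}\|\le\sqrt{2n/b}$. Hence $N=BZ+R$, where $B=N\Gamma^{-1}Z^\top$ and $R=\theta nb\,N\Gamma^{-1}$ satisfy
$$\|B\|\le\sqrt{2n/b},\qquad\|R\|\le n\sqrt{2\theta}.$$

Now condition on $P$. The columns of $Z$ have squared norm at most $b$, and those of $R=N-BZ$ have squared norm at most $6n$. Put $\Omega=WW^\top+\theta b^2\,\mathrm{Id}$. Applying (7) to these two families gives
$$\|\Omega^{-1/2}Z\|\le\sqrt{2n/b},\qquad\|R_{\cdot Q}\|\le\sqrt{20\theta nb}.$$
Since $M_{\cdot Q}=BW+R_{\cdot Q}$,
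$$N-\widehat M=R+\theta b^2B\Omega^{-1}Z-R_{\cdot Q}W^\top\Omega^{-1}Z.$$
We have $\|\Omega^{-1/2}\|\le1/(b\sqrt\theta)$ and $\|W^\top\Omega^{-1/2}\|\le1$. The norm of the right side is thus at most $(\sqrt2+2+\sqrt{40})\,n\sqrt\theta\le10n\sqrt\theta$. We used (7) three times, which gives the stated probability. ∎

### Proof of Theorem 2

**(a)** Pairs with a member outside the cells contribute at most $2\eta=n^{-1/3+o(1)}$ to the cut norm. We restrict all matrices to the remaining individuals.

Let $F^k$ have entries $F_{ij}(d_k)$. Apply Lemma 4 to each of the $g^2(K+1)$ blocks, and (F2) to each $Y^{d_k}$. With probability tending to one,
$$\max_k\|\widehat Y^k-F^k\|\le Cn\sqrt{\log n/b}.$$

For large $n$, the levels are equally spaced, at distance at least $1/(2gK)$. Let $\Lambda$ be the sum of the absolute values of all coefficients of $\ell_0,\dots,\ell_K$. Then
$$\Lambda\le\sum_{k=0}^K\frac{2^K(2gK)^K}{k!(K-k)!}=\frac{(8gK)^K}{K!}\le(8eg)^K=n^{o(1)}.$$
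The matrix $S=(s_{ij}(A))$ is positive semidefinite with diagonal at most one. By (F3), so are its entrywise powers. Applying $\ell_k$ entrywise, and using $\|X\|_\square\le\|X\|/n$, we obtain for every $A$
$$\Big\|\sum_k\ell_k(S)\circ(\widehat Y^k-F^k)\Big\|_\square\le C\Lambda\sqrt{\log n/b}=n^{-1/3+o(1)}.$$

By Fourier inversion, $|\Phi^{(K+1)}|$ is bounded by the $K$th absolute moment of a standard normal variable, which is at most $K^{K/2}$. The Lagrange remainder formula then gives, for all $s\in[0,1]$,
$$\Big|F_{ij}(s)-\sum_k\ell_k(s)F_{ij}(d_k)\Big|\le\frac{L^{K+1}K^{K/2}}{(K+1)!}\le L\Big(\frac{eL}{\sqrt K}\Big)^K=n^{-1/2+o(1)}.$$
Finally, Lemma 2(a) bounds $\|f(A)-F(A)\|_\square$ by $Cr_n$ for all $A$. Adding these errors proves (a).

**(b)** Write $Y^d_{ij}=\mathbf 1(\tau_{ij}\le d)$, with independent thresholds $\tau_{ij}\sim N(0,L^{-2})$. Draw $\tau'$ from the conditional law of $\tau$ given the data, conditionally independently of $\tau$. Let $f'$ be the corresponding map.

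The maps $f$ and $f'$ have the same joint law with the data. By the triangle inequality, it suffices to show that $\max_A\|f(A)-f'(A)\|_\square\ge2cn^{-1/3}$ with probability $1-o(1)$.

Condition on $A^1$. The vectors $(\tau_{ij},\tau'_{ij})$ are independent across pairs, and both marginals are $N(0,L^{-2})$. Their joint densities are bounded by $C$, because each value of the observed outcome has probability at least $\Phi(-L)$.

Split the individuals into sets $I$ and $J$ with $|J|=\lceil n/2\rceil$. Put $s_0=|J|/(4n)$ and $\epsilon=c_0n^{-1/3}$, where $c_0$ is a small constant. For distinct $i,j\in I$, define
$$G_{ij}=\mathbf 1(s_0<\tau_{ij}\le s_0+\epsilon).$$
This is a random graph with tie probability $p\asymp\epsilon$. Since $EG\succeq-p\,\mathrm{Id}$, (F2) gives $G\succeq-C\sqrt{n\epsilon}\,\mathrm{Id}$ with probability $1-o(1)$.

Two standard normal variables with correlation $\rho$ are both positive with probability $q(\rho)=1/4+\arcsin(\rho)/(2\pi)$, where $\pi$ here is the circle constant. Choose $\rho$ such that $q(\rho)|J|/n=s_0+\epsilon$. Then $\rho\le13\epsilon$. For small enough $c_0$, the matrix $\mathrm{Id}+\rho G$ is therefore positive semidefinite on the preceding event.

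For each $v\in J$, draw an independent centered Gaussian vector with this covariance. Tie $v$ to those $i\in I$ whose coordinate is positive, and create no other ties. By Hoeffding's inequality, some realization $A$ satisfies
$$|s_{ij}(A)-s_0-\epsilon G_{ij}|\le\zeta:=2\sqrt{\log n/n}\qquad\text{for all distinct }i,j\in I.$$
For these pairs,
$$f(A)_{ij}\ge\mathbf 1(\tau_{ij}\le s_0-\zeta)+\mathbf 1(s_0<\tau_{ij}\le s_0+\epsilon-\zeta),$$
$$f'(A)_{ij}\le\mathbf 1(\tau'_{ij}\le s_0+\zeta)+G_{ij}\,\mathbf 1(s_0<\tau'_{ij}\le s_0+\epsilon+\zeta).$$

The difference of the right sides does not involve $A$. It is bounded and independent across pairs, and its mean is $p-O(\zeta+\epsilon^2)\ge p/2$ for large $n$. Its sum over pairs has standard deviation $O(n)$. By Chebyshev's inequality, with probability $1-o(1)$ this sum is at least a constant multiple of $n^2\epsilon$. This gives the required bound on $\|f(A)-f'(A)\|_\square$. ∎

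### Proof of Corollary 1

The cut distance between two networks is at most the share of pairs on which they differ. Lemma 2(b) therefore gives
$$\|\widehat f(A)-f(A')\|_\square\le\varepsilon'+2L\|A-A'\|_\square .$$
Iterating from $A'=A$ proves (a). Iterating from a fixed point $A'$ of $f$ proves (c).

For (b), a fixed point of $f$ satisfies $\|A-\widehat f(A)\|_\square\le\varepsilon$. Conversely, if $A\in\widehat{\mathcal S}$, then $A'=f(A)$ is within $2\varepsilon$ of $A$. By Lemma 2(b), $f(A')$ differs from $A'=f(A)$ on a share of pairs at most $4L\varepsilon+Cr_n$. ∎

### Proof of Proposition 1

For degree indicators $(a,a')\in\{0,1\}^2$, let $Y_{ij}^{(a,a')}=x_i(a)x_j(a')$, where the $x_i(0)$ are independent fair bits. Under one prior, $x_i(1)=x_i(0)$. Under another, $x_i(1)=1-x_i(0)$.

Given any $A^1$, the values of $x_i$ at the realized degrees are independent fair bits under both priors. The data therefore have the same law.

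Under both priors, $f(0)$ is a clique on $n/2+O_p(\sqrt n)$ individuals, with everyone else isolated. Under the first prior this clique persists, so $\mu(f)\to1/4$ in probability. Under the second, $f(f(0))$ is empty with probability tending to one. The two Bayes risks thus sum to at least $1/4-o(1)$. ∎
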